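# Labeled Noise as a Program: Optimizer-Independent Private (Collaborative) Learning on Homomorphically Encrypted Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a data transform can be semantically secure and lose no utility when the server's training procedure is a black box. Assuming fully homomorphic encryption, we show that it can, provided the model is returned to the owner for decryption and local inference.

For every polynomial-time learner $A$ we construct a public set of labeled noise, independent of the data and the key. The server adds this noise to the encrypted samples and trains a binary classifier. *Every* linear classifier, and *every* two-layer ReLU network without hidden biases, that fits the result contains an encryption of exactly the model that $A$ computes on the plain data. Zero training error suffices, as does a hinge or logistic loss one percent below that of the zero model. The optimizer is arbitrary.

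One version of the training set has polynomial size and can be fitted by linear programming. A second has margin inverse polynomial in its size, so gradient methods fit it. Its size is quasi-polynomial in general, and polynomial when the homomorphic computation has polylogarithmic depth.

The result extends to ReLU networks of any depth without hidden biases, if training nearly maximizes the normalized margin. We prove that fitting alone cannot suffice for bias-free networks with three or more layers. With multi-key encryption and one round of joint decryption, mutually distrusting owners obtain the model of their pooled data. These are feasibility results, and the constructions are not practical.

**CCS CONCEPTS:** • Security and privacy → Cryptography; • Theory of computation → Machine learning theory.

**KEYWORDS:** learnable encryption; task augmentation; collaborative learning

## 1 INTRODUCTION

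A data owner who outsources training has two broad options. Fully Homomorphic Encryption (FHE) [9] gives semantic security and exact results, but the server must run a special evaluation procedure. Data transformation [13, 23, 25] lets the server keep its ordinary training software, but the known transforms offer much weaker privacy.

Xiao and Devadas [23] take the second route. They treat training as a black box, and they introduce *Task Augmentation*, in which private samples are combined with an unrelated labeled data set such as labeled noise. They close by suggesting, by analogy with FHE, that some computationally secure transform should have no utility loss. Other work points the opposite way. An encoding that lets the server predict the true labels cannot have cryptographic security [4, 24].

Encrypting the labels and the resulting model avoids those impossibility results, but creates another difficulty. A generic trainer knows nothing about homomorphic evaluation. All it promises is some model that fits its input.

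We show that this promise is enough. Each labeled example is an inequality on the model's weights. We design the noise so that its inequalities are the inference rules of a proof system for a circuit, and the private samples supply the axioms. A model that fits the data must then give the correct answer about each output of the circuit. We take the circuit to be the homomorphic evaluation of a learner.

Our contributions are as follows.

1. For any circuit, we construct data-independent labeled noise that forces every fitting linear classifier, or two-layer network without hidden biases, to compute the circuit (Theorem 1). At quasi-polynomial size the training set also has a large margin.
2. We extend this to deep ReLU networks without hidden biases that nearly maximize the normalized margin, or nearly minimize the hinge loss with small weight decay (Theorem 2).
3. From (multi-key) FHE, we obtain private (collaborative) learning with semantic security and no utility loss, whichever optimizer produces such a model (Theorem 3).
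4. We show unconditionally that a guarantee for every fit, with a short read-out, is impossible for two-layer networks with hidden biases and for bias-free networks of depth at least three (Theorem 4).

Section 2 gives the framework. Section 3 constructs the noise and Section 4 treats deep networks. Section 5 presents the private protocols and Section 6 the lower bound. Section 7 discusses related work, and Section 8 concludes. Proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and logarithms are base two. Circuits consist of NAND gates in layers $1,\dots,d$ above an input layer. Each gate reads the preceding layer, and each layer has at most $s\ge16$ nodes. Any circuit of size $s$ and depth $d$ takes this form after a constant-factor increase in $s$ and $d$.

## 2 SUMMARY OF THE FRAMEWORK

### 2.1 Black-Box Training

A training set $\mathcal D$ is a finite multiset of pairs $(u,y)\in\mathbb R^N\times\{\pm1\}$. Its *size* is $N|\mathcal D|$. It has *margin* $\mu$ if some unit vector $v$ satisfies $y\langle v,u\rangle\ge\mu U$ on all examples, where $U$ is the largest norm of an example.

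**Definition 2.1 (Shallow model).** A shallow model is a function
$$f(u)=b+\sum_j a_j\,\sigma(\langle w_j,u\rangle)$$
with any number of terms, where $\sigma(t)-\sigma(-t)$ is a linear function of $t$.

This covers linear classifiers and two-layer networks with ReLU, leaky ReLU, GELU, SiLU or softplus activations. The weights are unrestricted. There is an output bias but no hidden bias.

**Definition 2.2 (Fit).** A model $f$ fits $\mathcal D$ if at least one of the following holds.

- $yf(u)>0$ for all $(u,y)\in\mathcal D$.
- For some convex nonincreasing $L:\mathbb R\to[0,\infty)$ with $L(0)>0$, the mean of $L(yf(u))$ over $\mathcal D$ is at most $0.99\,L(0)$.

### 2.2 Task Augmentation

The server receives records $z=(z_1,\dots,z_n)$ of $\ell$ bits each. It writes $z_i$ in one-hot form as $u_i\in\{0,1\}^N$. That is, there is a coordinate for each record, bit position and bit value, and $u_i$ has ones in the $\ell$ coordinates that describe $z_i$. All its other coordinates are zero.

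Given a multiset $\mathcal N$ of labeled noise, the server forms
$$\mathcal D(z)=\{(\pm u_i+\xi,\;y)\;:\;1\le i\le n,\ (\xi,y)\in\mathcal N\},\tag{1}$$
using both signs. Apart from the sign flip, this is the additive form of Task Augmentation in [23, Section 6]. The private label will be inside the encrypted record, so only the noise label appears.

After training, the server evaluates $f$ on public *probes* $p_1,\dots,p_r$. The *read-out* of $f$ is the string whose $j$-th bit is $1$ exactly when $f(p_j)>f(-p_j)$.

## 3 AUGMENTATION WITH LABELED NOISE

We first sketch the construction. Give the classifier one weight for each claim about the computation, such as "gate $g$ has value 1". Think of this weight as the doubt in the claim. The private samples force the doubt in the true input bits to be nearly zero. Each noise example says that the doubt in a conclusion is at most a weighted sum of the doubts in its premises, plus a small slack.

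If claims are about single gates, the doubts of two inputs add. Doubt can then double at every layer, so the slack, and with it the margin, is exponentially small.

To avoid this we use claims about low-degree polynomials, as in the sum-check protocol [8, 11, 17]. If a conclusion is false, then almost *all* of its premises are false. A rule may therefore use almost the *average* of their doubts, and doubt no longer multiplies.

**THEOREM 1.** *Let $C:(\{0,1\}^\ell)^n\to\{0,1\}^r$ be a circuit of width $s$ and depth $d$. There are labeled noise $\mathcal N$ and probes $p_1,\dots,p_r$, depending only on $C$, such that for every input $z$:*

- *$\mathcal D(z)$ has margin $\mu>0$; and*
- *every shallow model that fits $\mathcal D(z)$ has read-out $C(z)$.*

*Either of the following can be achieved, with construction time polynomial in the size bound.*

*(a) The size is $\mathrm{poly}(s,d)$, the entries are rationals of polynomial length, and $1/\mu\le2^{O(d)}\mathrm{poly}(s)$.*

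*(b) The size and $1/\mu$ are both at most $s^{O(1+\log d/\log\log s)}$.*

The proof is in Appendix A. In case (a), linear programming finds a fit in polynomial time. In case (b), the bound is polynomial for polylogarithmic depth and quasi-polynomial for every polynomial-size circuit. The perceptron then finds a fit within $1/\mu^2$ updates, and SGD on the hinge loss does so in $\mathrm{poly}(1/\mu)$ steps with high probability. See [3] for the corresponding convergence result for two-layer leaky ReLU networks.

Correctness does not depend on any of these convergence analyses. The initialization, step size, batch size, momentum and gradient noise matter only through whether the final model fits.

**Remark 1.** The trainer performs the sequential part of the computation. Once the noise is fixed, forming (1) and taking the read-out need only polylogarithmic depth. Suppose a separating halfspace could always be found by circuits of depth polylogarithmic in the size and in $1/\mu$. Then (b) would give every polynomial-size circuit an equivalent of polylogarithmic depth. This is evidence against the proper-learning version of the parallel large-margin problem of [16].

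## 4 DEEP NETWORKS

Now consider fully connected ReLU networks with $k\ge2$ layers of arbitrary widths and an output bias:
$$f(u)=b+V_k\,\sigma(V_{k-1}\cdots\sigma(V_1u)).\tag{2}$$
For $k\ge3$ these networks can memorize the noise. We prevent this by using the preference for small weights that weight decay expresses. Define the *normalized margin*
$$\nu(f)=\frac{\min_{(u,y)}yf(u)}{\prod_i\|V_i\|_F}.$$

Take $\mathcal D(z)$ from Theorem 1, and divide all examples and probes by the largest norm of an example. Add a new coordinate with unit vector $e$. Put $R=64k^3/\mu^2$ and $\zeta=\mu^2/(512k^6)$, and define
$$\mathcal D_k(z)=\{(R(e+u),y):(u,y)\in\mathcal D(z)\}\cup\{((R+y)e,\,y):y=\pm1\}.$$
The read-out now compares $f(R(e+p_j))$ with $f(R(e-p_j))$.

The two extra examples use up nearly all of the network's norm. What remains can pay for a linear correction, whose cost is of second order. It cannot pay for a nonlinear correction of the same size.

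**THEOREM 2.** *Fix any depth $k\ge2$ and any widths. A network (2) has read-out $C(z)$ if, on $\mathcal D_k(z)$, either*

*(i) $\nu(f)$ is at least $1-\zeta/2$ times its supremum over the architecture; or*

*(ii) $f$ is within $\beta\zeta/8$ of the infimum of the mean hinge loss plus $\beta\sum_i\|V_i\|_F^2$, where $0<\beta\le\zeta/(8k|\mathcal D_k(z)|)$.*

The proof is in Appendix B. It also builds a network satisfying (i) from a large-margin linear separator. We do not claim that gradient descent on a deep network always reaches (i) or (ii).

## 5 PRIVATE (COLLABORATIVE) LEARNING

We use two standard primitives.

**FHE [9, 10].** Encryption is semantically secure even given a public evaluation key. A deterministic polynomial-time procedure $\mathsf{Eval}$ maps a circuit $A$ and encryptions of $S$ to an encryption of $A(S)$, with negligible error. Key generation, and encryption and decryption of one bit, take time $\mathrm{poly}(\lambda)$ in the security parameter $\lambda$. Such schemes follow from Learning With Errors (LWE) together with circular security.

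**Threshold multi-key FHE [19].** Given a common random string, $K$ owners generate keys independently, and $\mathsf{Eval}$ accepts ciphertexts under all their keys. Each owner computes a partial decryption of the result, and the $K$ partial decryptions reveal the plaintext. Any one of them can be statistically simulated from the evaluated ciphertext, its plaintext and the other $K-1$ secret keys. This follows from LWE, with parameters that also grow polynomially with $K$ and the circuit depth.

Let $A$ be a polynomial-time learner that maps $n$ samples to a model of fixed length. We regard its coins as fixed. Let $C$ be the circuit that computes $\mathsf{Eval}(A,\cdot)$ from the public keys and the ciphertexts.

**Algorithm 1: Private learning with labeled noise**

1. Each owner encrypts each of her samples $(x_i,y_i)$ and attaches her public key material. This is the record $z_i$.
2. The server forms $\mathcal D(z)$, or $\mathcal D_k(z)$, and trains a classifier by any method.
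3. The server returns the read-out.
4. A single owner decrypts it. Several owners broadcast one partial decryption each and combine them.

**THEOREM 3.** *Assume FHE for one owner, or threshold multi-key FHE for several. Suppose Step 2 returns a shallow model that fits, or a deep network as in Theorem 2.*

*(Utility) Except with negligible probability, the output is exactly $A(S)$, where $S$ is the pooled plain data.*

*(Privacy, one owner) The server's views for any two data sets of equal length are computationally indistinguishable.*

*(Privacy, $K$ owners) The view of an honest-but-curious coalition of the server and $K-1$ owners can be simulated from their own data and $A(S)$.*

*(Cost) A single owner spends $\mathrm{poly}(\lambda)$ time per bit of data and per bit of the model, regardless of the running time of $A$. The training set has the size given by Theorem 1 for $C$. The noise does not depend on the data or the keys.*

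The proof is in Appendix C. If the training set has quasi-polynomial size, the encryption should be secure against adversaries with that running time.

Semantic security implies a computational form of the PAC security of [23], for every efficiently samplable prior and any polynomial number of exposed samples. Up to a negligible term, the server approximates a sample no better than it could without the records.

**Remark 2.** The assumption is necessary in the following sense. Suppose one transform has the single-owner guarantees for all $A$, and a fit can be found in polynomial time. Then training followed by read-out is the evaluation procedure of a secret-key FHE scheme.

The broadcast in Step 4 is also needed in general. Without it, a coalition could rerun the protocol with substitute data of its own and learn many models [4, 12].

## 6 LIMITS OF FITTING ALONE

Theorem 1 excludes hidden biases, and Theorem 2 asks for more than a fit. We now show that no choice of transform extends Theorem 1 to the next larger classes.

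Let $\omega$ denote the key and all coins. An encoding is *local* if its training set is a union of $n+1$ finite sets, where one depends only on $\omega$ and each of the others depends only on $\omega$ and one sample. The encoding in Algorithm 1 is local. A decoder knows $\omega$ but not the samples, and evaluates the trained model at $Q$ adaptively chosen points.

Let $\mathsf{Conflict}(S)$ indicate whether some feature vector occurs in $S$ with both labels. Here features range over a set of at least $n+2$ values.

**THEOREM 4.** *Let $\mathcal F$ be the class of two-layer ReLU networks with hidden biases, or the class of bias-free ReLU networks of a fixed depth $k\ge3$, with unrestricted widths. Suppose a local encoding and a decoder have the following property for every $S$. With probability at least $2/3$ over $\omega$, some $f\in\mathcal F$ has zero training error, and the decoder outputs $\mathsf{Conflict}(S)$ from every such $f$. Then $Q=\Omega(n)$.*

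The proof is in Appendix D, and it uses no privacy requirement. For shallow models, Theorem 1 computes the same bit with two evaluations.

## 7 RELATED WORK

**Data Transformation:** InstaHide [13], NeuraCrypt [25] and the random matrices of [23] let the server predict true labels from transformed samples. Carlini et al. [4] and Xiao, Suh and Devadas [24] prove barriers to cryptographic security in such settings. Our server predicts only noise labels, so those barriers do not apply. We know of no earlier semantically secure transform that supports arbitrary learners through an arbitrary optimizer.

**Computing with Gradient Descent:** Abbe and Sandon [2] and Abbe et al. [1] simulate any efficient learner by SGD, using a designed network and initialization. Chatziafratis, Roughgarden and Wang [5] encode computations in an ordered sequence of examples for online gradient descent. Either approach could be combined with FHE, but correctness would depend on the trajectory of one algorithm. Thrush et al. [20] steer training empirically with optimized synthetic data. Our guarantee depends only on the final model.

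**Linear Programs and Interactive Proofs:** Theorem 1(a) adapts the classical encoding of circuits by linear inequalities [7], which Vitter and Lin [22] relate to learning halfspaces. The link between space-bounded games and linear programs is due to Condon [6]. The rules behind Theorem 1(b) are the sum-check protocol [17] in the layered form of Goldwasser, Kalai and Rothblum [11]. Our size bound corresponds to the verifier space of Fortnow and Lund [8]. Kalai, Raz and Regev [14] use no-signaling proofs to show hardness of approximate optimization over a fixed polytope. We claim no new interactive proof. Our contribution is to turn one into labeled noise for which every fit is correct.

**Structure of Trained Networks:** Lyu et al. [18] use the linearity of the odd part of a two-layer network on symmetric data, as we do. Timor, Vardi and Shamir [21] show that deep ReLU networks of minimum norm have layers close to low rank. Lemma B.1 adds the second-order estimate that our construction needs.

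## 8 CONCLUSION

Under FHE, semantic security and zero utility loss are compatible with black-box training. For shallow models any fit suffices. For deep ReLU networks without hidden biases, any fit of nearly optimal normalized margin suffices.

The constructions are slower than running FHE directly, and inference takes place at the owner. We have not obtained polynomial size and inverse-polynomial margin together for circuits of polynomial depth. That is the main question left open.

## A PROOF OF THEOREM 1

We define rule systems, convert any rule system into labeled noise, and then construct two rule systems.

### A.1 Rule Systems

A *claim* is a predicate of the input $z$. A *rule system* for $C$ has a finite set of claims, each with a level in $\{0,\dots,\Delta\}$. Level 0 contains the *literals*, which assert that a given input bit is 0 or is 1. Any other claim of level 0 is always false. For every output $o$ of $C$, the claims $[o=0]$ and $[o=1]$ are present at a positive level.

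A *rule* has a conclusion $c$ of some level $j\ge1$, and premises $c_1,c_2,\dots$ of lower levels, possibly repeated. The premises have weights $\alpha_i\ge0$ with $\sum_i\alpha_i\le\kappa_j$, where $\kappa_j\ge1$. We require two properties for every $z$.

- **Soundness.** If the conclusion of a rule is false, its false premises have total weight at least 1.
- **Completeness.** Every true claim of positive level is the conclusion of some rule whose premises are all true.

Let $\Gamma$ be an integer with $\Gamma\ge\kappa_1\cdots\kappa_\Delta$.

### A.2 From Rules to Noise

Use one coordinate $e_c$ for each claim and one extra coordinate $e_0$. Then $u_i$ is the sum of $e_c$ over the $\ell$ true literals of record $i$. Let $\mathcal A$ consist of

- the zero vector;
- $e_c$, for each literal $c$;
- $\sum_i\alpha_ie_{c_i}-e_c$, for each rule; and
- $e_{[o=0]}+e_{[o=1]}-e_0$, for each output $o$.

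Put
$$\gamma=\frac1{8\Gamma(\ell+\Delta)},\qquad M=800\,n|\mathcal A|,\qquad \varepsilon=\frac{\gamma}{200M}.$$
For each $y=\pm1$, the noise $\mathcal N$ contains $(y(a+\gamma e_0),y)$ once for each $a\in\mathcal A$. It also contains $199|\mathcal A|$ copies of the *anchor* $(y\varepsilon e_0,y)$. The probe for output $o$ is $p_o=e_{[o=0]}-e_{[o=1]}$.

The set $\mathcal D(z)$ has $M$ examples and is invariant under $(u,y)\mapsto(-u,-y)$. No probe is longer than the longest example.

**Margin.** Let $w^*_0=1$. Let $w^*_c=1$ if $c$ is false and $w^*_c=0$ if $c$ is true. Then $\langle w^*,u_i\rangle=0$ for all $i$. By soundness, $\langle w^*,a\rangle\ge0$ for all $a\in\mathcal A$. Hence $y\langle w^*,u\rangle\ge\varepsilon$ on $\mathcal D(z)$. Since $\|w^*\|\le\sqrt N$ and every example has norm at most $\sqrt\ell+\Gamma+3$, we may take
$$\mu=\frac{\varepsilon}{\sqrt N(\sqrt\ell+\Gamma+3)}.\tag{3}$$

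**LEMMA A.1.** *Suppose that*
$$w_0>0\quad\text{and}\quad y\langle w,u\rangle>-\gamma w_0\ \text{ for all }(u,y)\in\mathcal D(z).\tag{4}$$
*Then $\langle w,p_o\rangle>w_0/4$ if output $o$ is 1, and $\langle w,p_o\rangle<-w_0/4$ if it is 0.*

*Proof.* Scale so that $w_0=1$. Applying (4) with both signs of $u_i$ gives
$$\langle w,a\rangle+2\gamma>|\langle w,u_i\rangle|\qquad\text{for all }a\in\mathcal A\text{ and all }i.$$
Taking $a=0$ gives $\langle w,u_i\rangle<2\gamma$. Taking $a=e_c$ gives $w_c>-2\gamma$ for every literal. So every true literal has $w_c<2\gamma\ell$.

We show by induction that every true claim of level at most $j$ satisfies
$$w_c\le B_j:=2\gamma(\ell+j)\,\kappa_1\cdots\kappa_j.$$
For a true claim $c$ of level $j\ge1$, choose a rule whose premises are all true. Then
$$w_c<\sum_i\alpha_iw_{c_i}+2\gamma\le\kappa_jB_{j-1}+2\gamma\le B_j.$$
Thus all true claims have weight at most $B_\Delta\le1/4$.

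The two claims about an output have total weight greater than $1-2\gamma$. So the weight of the false one exceeds that of the true one by more than $1/2-2\gamma\ge1/4$. ∎

**LEMMA A.2.** *If a shallow model $f$ fits $\mathcal D(z)$, then $f(u)-f(-u)=2\langle w,u\rangle$ for some $w$ that satisfies (4).*

*Proof.* The identity holds for some $w$ by Definition 2.1.

Suppose first that $f$ has zero training error. By the symmetry of $\mathcal D(z)$, we have $y\langle w,u\rangle>0$ on all examples. Averaging over the two anchor examples $\varepsilon e_0\pm u_1$ gives $w_0>0$.

Suppose instead that the loss condition holds, and scale so that $L(0)=1$. By convexity,
$$L(y\langle w,u\rangle)\le\tfrac12\big(L(yf(u))+L(-yf(-u))\big).$$
So the linear model $w$ also has mean loss at most $0.99$.

Anchors make up a fraction $0.995$ of the examples. Averaging over the sign of $u_i$ shows that their mean loss is at least $L(t)$, where $t=\varepsilon w_0$. Hence $L(t)\le0.99/0.995<1-1/200$. Since $L$ is nonincreasing, $t>0$.

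With $J=200M$, convexity at the points $-Jt$, $0$ and $t$ gives
$$L(-Jt)\ge1+J(1-L(t))>M.$$
No single example has loss above $M$. Therefore every example has $y\langle w,u\rangle>-Jt=-\gamma w_0$. ∎

Together, the lemmas show that every fitting shallow model has read-out $C(z)$.

### A.3 The Rule System for (a)

Use a claim $[g=b]$ for every node $g$ and bit $b$, with level equal to the layer of $g$. For every gate and every row of its truth table, include a rule with two premises of weight 1. Soundness and completeness are immediate. There are $O(sd)$ claims and rules, and $\Gamma=2^d$. Now (3) gives (a).

### A.4 The Rule System for (b)

Let $h=\lceil\sqrt{\log s}\,\rceil$, $m=\lceil\log s/\log h\rceil$ and $D=(3m+2)d$. Choose a prime $q$ between $2h(D+1)$ and $4h(D+1)$. Let $\mathbb F=\mathbb F_q$ and $H=\{0,\dots,h-1\}\subset\mathbb F$. Index each layer by $H^m$, repeating nodes if necessary.

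For $g\in H^m$, let $\chi_g$ be the polynomial of degree less than $h$ in each variable that equals 1 at $g$ and 0 elsewhere on $H^m$. Let $v_t(g)$ be the value of node $g$ in layer $t$, and put
$$P_t(x)=\sum_g\chi_g(x)\,v_t(g).$$
For $t\ge1$, let $a_g$ and $b_g$ index the two inputs of gate $g$ in layer $t$. Define
$$E_{t,x}(a,b)=\sum_g\chi_g(x)\chi_{a_g}(a)\chi_{b_g}(b),$$
$$G_{t,x}(a,b)=E_{t,x}(a,b)\big(1-P_{t-1}(a)P_{t-1}(b)\big).$$
The polynomial $E_{t,x}$ does not depend on $z$. The polynomial $G_{t,x}$ has degree less than $2h$ in each of its $2m$ variables, and its sum over $H^{2m}$ is $P_t(x)$.

**Claims.** A claim asserts a value for one of the following *quantities*, each of which is a function of $z$.

- $P_t(x)$, for $0\le t\le d$ and $x\in\mathbb F^m$. When $t=0$ and $x\in H^m$, we identify it with the corresponding input bit.
- $S_t(x,\rho)=\sum_{\rho'\in H^{2m-j}}G_{t,x}(\rho,\rho')$, for $t\ge1$, $0\le j\le2m$ and $\rho\in\mathbb F^j$. When $j=0$, we identify it with $P_t(x)$.
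- $Y_t(j,a,b)=(P_t(a),P_t(b))$, for $t<d$, $0\le j\le m$ and $a,b\in\mathbb F^m$ that agree in their first $j$ coordinates.

The outputs of $C$ are among the quantities $P_d(g)$ with $g\in H^m$.

**Input rules.** The level of $P_0(x)$ is the number of coordinates of $x$ outside $H$. If this number is positive, fix one such coordinate. Replacing it by each element of $H$ gives $h$ quantities of the next lower level. By interpolation, $P_0(x)$ is a fixed linear combination of them.

For every assignment of values to these $h$ quantities, include the rule that concludes the resulting value of $P_0(x)$, with weight 1 on each premise. These rules are sound and complete. They occupy $m$ levels, each with $\kappa_j=h$.

**Remaining rules.** To every other quantity $Z$ we attach a list $(Z_X)_{X\in\mathbb F}$ of quantities one level lower, and a map $\varphi$ that does not depend on $z$. They have the following property. For every $z$, the function $X\mapsto Z_X$ is a scalar or pair-valued polynomial $p^*$ of degree less than $2h$, and $Z=\varphi(p^*)$.

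| $Z$ | $Z_X$ | $\varphi(p)$ |
|---|---|---|
| $S_t(x,\rho)$, with $\rho$ shorter than $2m$ | $S_t(x,(\rho,X))$ | $\sum_{X\in H}p(X)$ |
| $S_t(x,(a,b))$ | $Y_{t-1}(0,a,b)$ | $E_{t,x}(a,b)(1-p_1(0)p_2(0))$ |
| $Y_t(j,a,b)$, with $j<m$ | $Y_t(j+1,a^X,b^X)$ | $(p_1(a_{j+1}),\,p_2(b_{j+1}))$ |
| $Y_t(m,a,a)$ | $P_t(a)$ | $(p(0),\,p(0))$ |

Here $a^X$ is $a$ with coordinate $j+1$ replaced by $X$. In the last row with $t=0$, we place $Y_0(m,a,a)$ at level $m+1$, above every $P_0(a)$. Each circuit layer uses $3m+2$ levels, so $\Delta=m+D$.

For every polynomial $p$ of degree less than $2h$ and of the appropriate type, include the rule with conclusion $[Z=\varphi(p)]$ and premises $[Z_X=p(X)]$ for $X\in\mathbb F$. Each premise has weight $1/(q-2h)$.

Completeness follows by taking $p=p^*$. For soundness, suppose the conclusion is false. Then $p\ne p^*$, so the two polynomials agree at fewer than $2h$ points. More than $q-2h$ premises are therefore false.

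**Size.** Each of these $D$ levels has $\kappa_j=q/(q-2h)\le1+1/D$. So we may take $\Gamma=3h^m\le3hs$.

There are $O(dm\,q^{3m})$ quantities. Each has at most $q^2$ claims and $q^{4h}$ rules. Since $m+h=O(\log s/\log\log s)$ and $\log q=O(\log d+\log\log s)$, the total is
$$q^{O(m+h)}=s^{O(1+\log d/\log\log s)}.$$
All rules can be listed in time polynomial in this bound. Now (3) gives (b). ∎

## B PROOF OF THEOREM 2

**LEMMA B.1.** *Let $g(u)=V_k\sigma(\cdots\sigma(V_1u))$ be a scalar ReLU network with $k\ge2$ and $\|V_i\|_F=1$ for all $i$. Suppose $g(e)\ge1-\zeta>0$ for a unit vector $e$. Then there is a vector $w$ such that*
$$|g(e+u)-\langle w,e+u\rangle|\le2k^3\zeta\qquad\text{for all }u\perp e\text{ with }\|u\|\le1.$$

*Proof.* Let $h_0=e,h_1,\dots,h_k=g(e)$ be the layer outputs on input $e$. Their norms are nonincreasing and lie in $[1-\zeta,1]$. Put $\pi_i=h_i/\|h_i\|$. For $i\ge1$ the entries of $\pi_i$ are nonnegative, and $\pi_k=1$. Since $\langle\sigma(x),x\rangle=\|\sigma(x)\|^2$,
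$$\pi_i^\top V_i\pi_{i-1}=\|h_i\|/\|h_{i-1}\|\in[1-\zeta,1].$$
Write $V_i=\pi_i\pi_{i-1}^\top+E_i$ and $\tau=\sqrt{2\zeta}$. It follows that
$$\|E_i\|_F\le\tau,\qquad|\pi_i^\top E_i\pi_{i-1}|\le\tau^2/2.$$

Let $x_i=\pi_i+\delta_i$ be the preactivation of layer $i$ on input $e+u$. Then $\delta_1=E_1(e+u)$, and
$$\delta_{i+1}=V_{i+1}(\sigma(x_i)-\pi_i)+E_{i+1}\pi_i.$$
Because $\|\sigma(x_i)-\pi_i\|\le\|\delta_i\|$, we obtain $\|\delta_i\|\le(i+1)\tau\le k\tau$ for $i<k$.

Put $c_i=\langle\pi_i,x_i\rangle$. Then
$$c_{i+1}-c_i=\langle\pi_i,\sigma(x_i)-x_i\rangle+\pi_{i+1}^\top E_{i+1}\sigma(x_i).$$
The first term equals $\sum_j\pi_{ij}\max(0,-\pi_{ij}-\delta_{ij})$, which lies between $0$ and $\|\delta_i\|^2/4$. The second has absolute value at most $\tau^2/2+k\tau^2$. Hence
$$|c_{i+1}-c_i|\le(k^2/4+k+1/2)\,\tau^2\le k^2\tau^2.$$
Finally, $c_k=g(e+u)$ and $c_1=\langle V_1^\top\pi_1,e+u\rangle$. Take $w=V_1^\top\pi_1$. ∎

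**A reference network.** Let $v$ be a unit vector that witnesses the margin $\mu$. Use one neuron per layer, with first-layer weights $e+v/(R\mu)$, later weights 1, and $b=-R$. All its neurons are active on $\mathcal D_k(z)$, and $yf(u)\ge1$ on every example. Its first layer has squared norm $1+\zeta/8$. So it has
$$\nu\ge1-\zeta/16,\qquad\sum_i\|V_i\|_F^2=k+\zeta/8.$$
The two extra examples force $\nu\le1$ for every network. Hence this network satisfies (i).

**Both hypotheses give $\nu(f)\ge1-\zeta$.** For (i) this follows by comparison with the reference network.

Under (ii), the objective of $f$ is at most $\beta(k+\zeta/4)$. Each hinge loss is then at most $2k\beta|\mathcal D_k(z)|\le\zeta/4$. Also $\sum_i\|V_i\|_F^2\le k+\zeta/4$, so the AM–GM inequality gives $\prod_i\|V_i\|_F\le\exp(\zeta/8)$. Thus
$$\nu(f)\ge(1-\zeta/4)\exp(-\zeta/8)\ge1-\zeta.$$

**Read-out.** Rescale $f$ by a positive constant so that $f=b+g$ with $\|V_i\|_F=1$ for all $i$. This does not change the read-out. Every example now has $yf(u)\ge1-\zeta$. By homogeneity,
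$$2g(e)=f((R+1)e)-f((R-1)e)\ge2(1-\zeta).$$

Apply Lemma B.1, and note that $2k^3\zeta R=1/4$. It follows that
$$F(u)=\tfrac12\big(f(R(e+u))-f(R(e-u))\big)$$
is within $1/4$ of a linear function on all scaled examples and probes. Write this linear function as $\langle w,\cdot\rangle$ in the unscaled coordinates of Appendix A.

By symmetry, $yF(u)\ge1-\zeta$ on every scaled example. So $y\langle w,u\rangle\ge1/2$ on $\mathcal D(z)$. The anchors then give $w_0\ge1/(2\varepsilon)$. By Lemma A.1, each $\langle w,p_o\rangle$ has the correct sign, and its magnitude exceeds $1/(8\varepsilon)>1/4$. Therefore $F$ has the correct sign on every probe. ∎

## C PROOF OF THEOREM 3

By Theorem 1 or Theorem 2, the read-out is $C(z)$, whichever admissible model the server finds. This string is the homomorphic evaluation of $A$ on the encrypted samples. It therefore decrypts to $A(S)$ except with negligible probability.

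A single owner performs only key generation, encryption and decryption, which gives the cost bound. The keys and the data enter $C$ only as inputs, so the noise does not depend on them.

A single owner sends only ciphertexts and public key material. Everything else the server holds is computed from these and from public information. Semantic security therefore gives indistinguishability.

For $K$ owners, the simulator replaces the honest owner's samples by zeros and encrypts them. It computes the evaluated ciphertext $C(z)$. It then simulates her partial decryption from $A(S)$ and the coalition's keys.

To compare this with the real view, first replace only her partial decryption by the simulated one. This is a statistically negligible change, because the string being decrypted is exactly the honestly evaluated ciphertext. Her secret key is now unused. Replacing her samples by zeros is then undetectable by semantic security. ∎

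## D PROOF OF THEOREM 4

Fix $\omega$, and suppose that some member of $\mathcal F$ has zero error on the training set. We define a lookup function $\Lambda$ that also has zero error, and show that some member of $\mathcal F$ agrees with $\Lambda$ on any given finite set.

**Two layers with hidden biases.** Let $\Lambda(u)=-1$ if $u$ is a negatively labeled training point, and $\Lambda(u)=1$ otherwise. Given a finite set, project it injectively onto a line and interpolate by a piecewise linear function. The result is a member of $\mathcal F$.

**Bias-free, depth $k\ge3$.** Let $\Lambda(u)=-\|u\|$ if $u$ is a positive multiple of a negatively labeled training point, and $\Lambda(u)=\|u\|$ otherwise. Since some homogeneous network has zero error, no training point is zero and no ray carries both labels. So $\Lambda$ has zero error.

For a unit vector $a$, the function
$$u\mapsto\sigma\big(\langle a,u\rangle-J\,\|u-\langle a,u\rangle a\|_1\big)$$
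is computed by two hidden ReLU layers. It equals $\|u\|$ on the ray through $a$. For large $J$, it vanishes on any finite list of other rays. Further layers pass these nonnegative values on unchanged. A signed sum of such functions agrees with $\Lambda$ on any finite set.

**Reduction.** Run the decoder with $\Lambda$ as its oracle. Choose $f\in\mathcal F$ that agrees with $\Lambda$ on the training set and on the $Q$ queries made. This $f$ has zero training error and produces the same run. Hence, for every $S$, the decoder with oracle $\Lambda$ is correct with probability at least $2/3$.

Now let two parties hold subsets $I$ and $I'$ of $\{1,\dots,\lfloor n/2\rfloor\}$, with $\omega$ as shared randomness. The first party's $i$-th sample is $(i,+1)$ if $i\in I$, and $(0,+1)$ otherwise. The second party's is $(i,-1)$ if $i\in I'$, and $(-1,-1)$ otherwise. If $n$ is odd, add one copy of $(0,+1)$. A conflict occurs exactly when $I$ and $I'$ intersect.

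By locality, each party knows the training points generated by its own samples. They can therefore evaluate $\Lambda$ at a query by exchanging one bit each. This decides set intersection with $2Q$ bits and error at most $1/3$. Any such randomized protocol needs $\Omega(n)$ bits [15], so $Q=\Omega(n)$. ∎
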